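\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{booktabs}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rx}{\pi_{\text{rx}}}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\type}{type}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{On the Necessity of Revealing Policies in Markov Decision Processes without Acknowledgments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transmitter reports the state of a finite Markov decision process over a costly erasure channel, and observes the actions of the receiver that controls it. Acknowledgments (ACKs) are known to be unnecessary if some policy that is optimal under ideal feedback is \emph{revealing}, i.e., if its actions show whether each packet arrived. We ask whether this is the only way to drop ACKs at no loss. For discount factor $\gamma$ and erasure probability $\varepsilon$ in $(0,1)$, we prove that the answer is yes for all instances exactly when the positive transmission cost is at least $\gamma\varepsilon(1-\varepsilon)/((1-\gamma)(1+\gamma\varepsilon))$. For contextual bandits, the threshold is $\gamma\varepsilon(1-\varepsilon)/(1-\gamma^2\varepsilon)$.
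For rational instances whose ideal-feedback solutions are supplied as a finite list, deciding whether ACKs can be dropped takes polynomial time at or above the threshold, and is undecidable below it.
Below the threshold, we also construct two instances in which ACKs can be dropped at no loss, but any positive ACK erasure probability makes the receiver complex. In the first, every optimal receiver is uncomputable. In the second, coming within $\delta$ of the optimum takes $\delta^{-\Theta(1)}$ memory states, whereas $O(\log(1/\delta))$ always suffice under ideal feedback. Consequently, time-invariant policies are strictly suboptimal on an open set of instances.
\end{abstract}

\section{Introduction}

In goal-oriented communication, a sensor pays for each update, and sends it only if the resulting improvement in control is worth the price. The remote partially observable Markov decision process (POMDP)~\cite{talli} is a basic model of this trade-off: a \emph{transmitter} sees the state of a process and may report it, and a \emph{receiver} chooses the control actions. The worth of an update depends on what the receiver would do without it. On a lossy link, the transmitter usually learns this from acknowledgments (ACKs).

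Planchon \emph{et al.}~\cite{planchon} observed that a transmitter which sees the receiver's actions may not need ACKs. They call a policy \emph{revealing} if the delivery of a packet always changes the current action, and show that a revealing policy that is optimal under ideal feedback stays optimal when ACKs are lost. Their aim is to keep the two agents synchronized, so that they can use \emph{time-invariant} policies, which forget everything older than the last delivered packet. They leave open whether optimal time-invariant policies always exist.

This work studies the converse question: \emph{if ACKs can be removed at no loss, must there be an optimal revealing policy?} In principle, the transmitter does not have to know which packets arrived. It is enough that the same decision be correct for all the reception patterns that it considers possible. We determine exactly when this weaker form of coordination adds anything, and show that it can then be arbitrarily complicated.

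The answer depends on how the transmission cost $\beta>0$ compares with a threshold. For discount factor $\gamma\in(0,1)$ and forward erasure probability $\varepsilon\in(0,1)$, the thresholds are
\begin{equation}\label{eq:thresholds}
\beta_{\text{P}}=\frac{\gamma\varepsilon(1-\varepsilon)}{(1-\gamma)(1+\gamma\varepsilon)},\qquad
\beta_{\text{C}}=\frac{\gamma\varepsilon(1-\varepsilon)}{1-\gamma^2\varepsilon}.
\end{equation}
The first applies to general remote POMDPs. The second applies to remote contextual multi-armed bandits (CMABs), whose state transitions do not depend on the actions. We prove the following results for both classes:
\begin{itemize}
\item At or above the threshold, ACKs can be removed at no loss if and only if a revealing policy is optimal under ideal feedback. This can be tested in polynomial time on \emph{solved} instances, i.e., those supplied with a complete finite list of their ideal-feedback solutions;
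\item At every cost below the threshold, the equivalence fails. For rational parameters, whether ACKs can be removed is undecidable even on solved instances. In one instance they can be removed, but only by using an uncomputable receiver;
\item Below the threshold, any positive ACK erasure probability can raise the number of memory states of a $\delta$-optimal receiver from a constant to $\delta^{-\Theta(1)}$, which is the largest possible order. On an open set of instances, no time-invariant policy is optimal, so the question of~\cite{planchon} has a negative answer.
\end{itemize}

Sec.~\ref{sec:related} reviews earlier work, and Sec.~\ref{sec:system} defines the model. Sec.~\ref{sec:theory} contains the results, Sec.~\ref{sec:scope} discusses their scope, and Sec.~\ref{sec:conc} lists open problems. The two longer proofs are in the Appendix.

\section{Related Work}\label{sec:related}

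Talli \emph{et al.}~\cite{talli} showed that the last delivered state and its age are a sufficient memory in a remote POMDP with a reliable link, and noted that this extends to erasures with ideal ACKs. Imperfect ACKs have mostly been studied for linear estimation, where the sensor tracks a belief over the internal state of a given filter~\cite{nourian,tzortzis}. The closest work is~\cite{planchon}, from which we take the model and the notion of a revealing policy. It also states conditions on $\beta$ for all equilibria to be revealing. Those conditions address a different question from~\eqref{eq:thresholds}, and we do not use them.

Hardness results are known for more general models. Finite-horizon decentralized POMDPs are NEXP-complete~\cite{bernstein}, and threshold problems for discounted POMDPs are undecidable even with one agent~\cite{madani}. These results do not isolate the role of feedback, since a remote POMDP may already be hard with ideal ACKs. We therefore prove our lower bounds on instances whose ideal-feedback problem is explicitly solved.

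Our reductions draw on distributed synthesis, which is undecidable for two processes with separate inputs~\cite{pnueli}. Janin~\cite{janin} showed that a distributed safety game can have winning strategies but no computable one. Berwanger and van den Bogaard~\cite{berwanger} encode tilings along chains of indistinguishable plays that end in a single binary decision, a device that we also use. For two processes that exchange their full histories over a link dropping at most one of their two messages per round, synthesis is decidable if senders learn the outcome~\cite{berard}. Bollig \emph{et al.}~\cite{bollig} recently proved that it is undecidable if they do not.

In those problems, the reduction is free to choose a winning condition on the two agents' outputs. Here, each packet discloses the entire state that determines future rewards, the transmitter's only output is whether to send, and the constraints must arise from optimality alone. As the threshold shows, this does not always leave room for a reduction. We also use the standard encoding of Turing machines by Wang tiles~\cite{wang} and Hanf's use of inseparable sets to force nonrecursive tilings~\cite{hanf}. Our way of holding a chain of labels in place, by winding it around a cycle, was suggested by the topological obstructions in~\cite{gafni}.

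\section{System Model}\label{sec:system}

We abbreviate $(x_i,\ldots,x_j)$ as $x_{i:j}$ and $\max\{x,0\}$ as $(x)^+$. In statements about decision problems, all numerical data are rational.

\subsection{The Remote POMDP Model}

\begin{definition}
An \emph{instance} consists of finite state and action spaces $\mc{S}$ and $\mc{A}$, an initial distribution $\mu_0$, transition probabilities $P^a_{s,s'}$, rewards $r(s,a,s')\in[0,1]$, and parameters $\gamma,\varepsilon\in(0,1)$ and $\beta>0$. It is a \emph{CMAB} if $P^a_{s,s'}$ does not depend on $a$.
\end{definition}

At step $t\geq0$, the transmitter sees $s_t$ and chooses $c_t\in\{0,1\}$. If $c_t=1$, the packet is delivered with probability $1-\varepsilon$, and the receiver gets $m_t=s_t$. After an erasure or a silent step, it gets $m_t=\chi$. Each delivery triggers an ACK, which is erased with probability $\varphi\in[0,1]$. All erasures are independent. The receiver then takes action $a_t$, which the transmitter observes, and the state moves according to $P^{a_t}$.

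We work with losses $\ell(s,a)=1-\sum_{s'}P^a_{s,s'}r(s,a,s')$. Maximizing the reward of~\cite{planchon} amounts to minimizing the cost
\begin{equation}
L_\varphi(\bm{\pi})=\E\Big[\sum_{t\geq0}\gamma^t\big(\ell(s_t,a_t)+\beta c_t\big)\Big].
\end{equation}

\subsection{Policies and Memory}

A joint policy $\bm{\pi}=\langle\pi_{\text{tx}},\rx\rangle$ may use the full history of each agent. Randomized policies are mixtures of deterministic ones, so policies are deterministic unless we say otherwise, and we write $a_t=\rx(m_{0:t})$. The policy space is compact in the product topology and the cost is continuous, so the minimum $L^*_\varphi$ is attained. A finite trajectory is \emph{possible} if it has positive probability.

\begin{definition}
An instance is \emph{ACK-free} if $L^*_1=L^*_0$. A policy is \emph{revealing} if $\rx(m_{0:t-1}s_t)\neq\rx(m_{0:t-1}\chi)$ on every possible trajectory with $c_t=1$.
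\end{definition}

A receiver has $N$ \emph{memory states} if it keeps a variable with $N$ values, and both $a_t$ and the next value are functions of $t$, $m_t$, and the current value. We denote by $N_\varphi(\delta)$ the least $N$ for which such a receiver, with an unrestricted transmitter, achieves a cost of at most $L^*_\varphi+\delta$. A shared random seed does not reduce $N_\varphi(\delta)$, since some value of the seed does at least as well as the average.

A \emph{$k$-packet receiver} remembers only the clock and the last $k$ delivered packets with their arrival times. The time-invariant policies of~\cite{planchon} have $1$-packet receivers.

\subsection{Plans and Value Functions}

A \emph{plan} is an infinite action sequence $\alpha=(\alpha_1,\alpha_2,\ldots)$, to be followed until a packet arrives. Its shift is $\sigma\alpha=(\alpha_2,\alpha_3,\ldots)$. Any receiver has a \emph{standing plan} just before $m_t$ arrives, and an \emph{adopted plan} just after:
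\begin{align}
\alpha^t&=\big(\rx(m_{0:t-1}\chi),\,\rx(m_{0:t-1}\chi\chi),\ldots\big),\\
\hat\alpha^t&=\big(\rx(m_{0:t}),\,\rx(m_{0:t}\chi),\ldots\big).
\end{align}
Thus $a_t=\hat\alpha^t_1$ and $\alpha^{t+1}=\sigma\hat\alpha^t$, and $\hat\alpha^t=\alpha^t$ if $m_t=\chi$. Let
\begin{equation}
\lambda=\frac{\beta}{1-\varepsilon},\qquad \psi(d)=\min\{d,\beta+\varepsilon d\}.
\end{equation}
The function $\psi$ has slope $1$ below $\lambda$ and slope $\varepsilon$ above it. We define value functions by
\begin{equation}\label{eq:bellman}
\begin{aligned}
W(s,\alpha)&=\ell(s,\alpha_1)+\gamma\sum_{s'}P^{\alpha_1}_{s,s'}J(s',\sigma\alpha),\\
W^*(s)&=\min_\alpha W(s,\alpha),\\
D(s,\alpha)&=W(s,\alpha)-W^*(s),\\
J(s,\alpha)&=W^*(s)+\psi(D(s,\alpha)).
\end{aligned}
\end{equation}
Since $J=\min\{W,\beta+\varepsilon W+(1-\varepsilon)W^*\}$, these equations define a $\gamma$-contraction on continuous functions $W$. Their solution satisfies $0\leq W^*\leq J\leq W\leq(1-\gamma)^{-1}$. By induction on $k$, if two plans share their first $k$ actions, then
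\begin{equation}\label{eq:lip}
|F(s,\alpha)-F(s,\alpha')|\leq\frac{\gamma^k}{1-\gamma},\quad F\in\{W,D,J\}.
\end{equation}
A plan is \emph{optimal at $s$} if $D(s,\alpha)=0$. It is an \emph{optimal initial plan} if it minimizes $\E_{s\sim\mu_0}[J(s,\alpha)]$.

\begin{definition}\label{def:solved}
An instance is \emph{solved} if its optimal initial plans and its optimal plans at each state are finitely many and eventually constant, and their complete lists are supplied with it. Each plan is written out up to the point where it becomes constant.
\end{definition}

\section{Theoretical Analysis}\label{sec:theory}

We fix one of the two classes of instances and write $\beta^*$ for its threshold: $\beta^*=\beta_{\text{P}}$ for remote POMDPs, and $\beta^*=\beta_{\text{C}}$ for CMABs. Every instance that we construct belongs to the chosen class. We also set
\begin{equation}
M=\frac{1}{1-\gamma}\ \text{(POMDP)},\quad M=\frac{1+\gamma\beta}{1-\gamma\varepsilon}\ \text{(CMAB)}.
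\end{equation}
Substituting $\beta=(1-\varepsilon)\lambda$ shows that, in both cases,
\begin{equation}\label{eq:equiv}
\beta\geq\beta^*\iff\gamma\varepsilon(M-\lambda)\leq\lambda.
\end{equation}

\subsection{Matching Ideal Feedback}

We first describe all the policies that perform as well as an ideal ACK channel allows.

\begin{lemma}\label{lm:opt}
For every $\varphi$ and $\bm{\pi}$, we have $L_\varphi(\bm{\pi})\geq L^*_0$. Equality holds if and only if, on every possible trajectory:
\begin{enumerate}
\item[(O1)] $\alpha^0$ is an optimal initial plan;
\item[(O2)] $\hat\alpha^t$ is optimal at $s_t$ whenever $m_t\neq\chi$;
\item[(O3)] $c_t=1$ if $D_t>\lambda$, and $c_t=0$ if $D_t<\lambda$, where $D_t=D(s_t,\alpha^t)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Define the nonnegative regret
\begin{equation}
\begin{aligned}
\Gamma_t={}&(1-\varepsilon)\big[(1-c_t)(D_t-\lambda)^++c_t(\lambda-D_t)^+\big]\\
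&+\mathbf{1}\{m_t\neq\chi\}D(s_t,\hat\alpha^t).
\end{aligned}
\end{equation}
We have $d-\psi(d)=(1-\varepsilon)(d-\lambda)^+$ and $\beta+\varepsilon d-\psi(d)=(1-\varepsilon)(\lambda-d)^+$. Averaging over the transition, and then over the erasure, gives
\begin{equation*}
\begin{aligned}
&\E[\beta c_t+\ell(s_t,a_t)+\gamma J(s_{t+1},\alpha^{t+1})]\\
&\quad=\E[\beta c_t+W(s_t,\hat\alpha^t)]=\E[J(s_t,\alpha^t)+\Gamma_t].
\end{aligned}
\end{equation*}
Multiplying by $\gamma^t$ and summing, we obtain
\begin{equation}\label{eq:regret}
L_\varphi(\bm{\pi})=\E[J(s_0,\alpha^0)]+\sum_{t\geq0}\gamma^t\,\E[\Gamma_t].
\end{equation}
If $\varphi=0$, the transmitter knows $\alpha^t$ and can obey (O3). The receiver can obey (O1) and (O2) by using an optimal initial plan and one fixed optimal plan for each state. Hence $L^*_0=\min_\alpha\E[J(s_0,\alpha)]$, and the claim follows from~\eqref{eq:regret}.
\end{IEEEproof}

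The proof recovers the optimality of time-invariant policies under ideal feedback~\cite{talli}. The lemma also shows that the usefulness of ACKs does not depend on how often they are lost.

\begin{corollary}\label{cor:zeroone}
If $L^*_\varphi=L^*_0$ for one $\varphi\in(0,1]$, the same holds for all $\varphi$.
\end{corollary}
\begin{IEEEproof}
A trajectory that is possible without ACKs is possible for every $\varphi>0$. A policy that satisfies (O1)--(O3) at $\varphi$ thus satisfies them at $1$. It can then be run at any other value by discarding the ACKs.
\end{IEEEproof}

\subsection{Costs at or above the Threshold}

\begin{theorem}\label{thm:above}
Let $\beta\geq\beta^*$. An instance is ACK-free if and only if some revealing policy is optimal for $\varphi=0$. On solved instances, this is decidable in polynomial time.
\end{theorem}
\begin{IEEEproof}
Under a revealing policy, the transmitter can recover each channel outcome from the action, so the condition is sufficient, as shown in~\cite{planchon}.

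For necessity, we first check that $\bar D=\max_{s,\alpha}D(s,\alpha)\leq M$. This is immediate for POMDPs. In a CMAB, all plans induce the same transitions, so~\eqref{eq:bellman} gives $\bar D\leq1+\gamma(\beta+\varepsilon\bar D)$.

Let $\bm{\pi}$ attain $L^*_0$ with $\varphi=1$. Consider a possible trajectory on which it transmits in state $s$ with standing plan $\alpha$, and let $\hat\alpha$ be the plan adopted upon delivery. Suppose that the transmission is not revealing, so $\alpha_1=\hat\alpha_1=a$. Delivery and erasure are both possible, and they give the transmitter the same history. For each $s'$ with $P^a_{s,s'}>0$, its next decision is therefore the same in both cases. By (O3), the numbers $d=D(s',\sigma\alpha)$ and $\hat d=D(s',\sigma\hat\alpha)$ are both at most $\lambda$ or both at least $\lambda$. Thus
\begin{equation*}
\psi(d)-\psi(\hat d)\leq\max\{\lambda,\varepsilon(M-\lambda)\}.
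\end{equation*}
By (O2), \eqref{eq:bellman}, and~\eqref{eq:equiv}, it follows that
\begin{equation}\label{eq:skip}
\begin{aligned}
D(s,\alpha)&=W(s,\alpha)-W(s,\hat\alpha)\\
&\leq\gamma\max\{\lambda,\varepsilon(M-\lambda)\}\leq\lambda.
\end{aligned}
\end{equation}

We now build a policy for $\varphi=0$ with the same receiver. The transmitter simulates $\pi_{\text{tx}}$ without showing it the ACKs. Since it knows $m_{0:t-1}$, it can recognize non-revealing transmissions. It skips them, but records them as sent in the simulation. This policy is revealing. Each of its possible trajectories corresponds to a possible trajectory of $\bm{\pi}$ on which the skipped packets were erased. Conditions (O1)--(O3) are thus inherited, with~\eqref{eq:skip} covering the skipped steps, and the policy is optimal.

Finally, take a solved instance, and let $\mc{B}$ consist of the listed plans and all their shifts. After we replace $W^*(s)$ by the value of one listed plan for $s$, the restriction of~\eqref{eq:bellman} to $\mc{S}\times\mc{B}$ is the Bellman equation of a discounted Markov decision process of polynomial size. Linear programming yields $D$ on this set.

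The \emph{successors} of $(s,\alpha)$ are the pairs $(s',\sigma\alpha)$ with $P^{\alpha_1}_{s,s'}>0$. Call $\mc{X}\subseteq\mc{S}\times\mc{B}$ \emph{closed} if each $(s,\alpha)\in\mc{X}$ has two properties. First, its successors lie in $\mc{X}$. Second, if $D(s,\alpha)>\lambda$, some $\hat\alpha$ optimal at $s$ has $\hat\alpha_1\neq\alpha_1$ and all successors of $(s,\hat\alpha)$ in $\mc{X}$.

The pairs $(s_t,\alpha^t)$ visited by an optimal revealing policy form a closed set containing $\operatorname{supp}\mu_0\times\{\alpha^0\}$, with $\alpha^0$ an optimal initial plan. Conversely, such a set defines an optimal revealing policy: transmit when $D_t>\lambda$, and adopt the corresponding $\hat\alpha$ on delivery. The largest closed set is found in polynomial time by repeatedly deleting pairs that violate either property.
\end{IEEEproof}

\subsection{Costs below the Threshold}

When $\beta<\beta^*$, a packet can be worth sending as insurance against the loss of the next one, even if the next one will be sent in any case. The transmitter can then remain uncertain about the receiver at no cost, provided that the plans it considers possible never call for opposite decisions. We now show that this requirement can express a general combinatorial problem.

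\begin{definition}\label{def:label}
A \emph{labeling problem} consists of:
\begin{itemize}
\item A finite directed graph on $\mc{U}$, in which each vertex has a successor and is reachable from a root $u_0$;
\item A finite set $\mc{Q}$ of labels, with a nonempty subset $\mc{Q}_u$ for each vertex;
\item A symmetric and irreflexive \emph{conflict} relation on the \emph{tokens} $(k,q)\in\{1,2\}\times\mc{Q}$, which we call \emph{fresh} if $k=2$ and \emph{stale} if $k=1$.
\end{itemize}
Walks start at $u_0$. A \emph{view} of a walk $u_{0:t}$ is a word $v_{0:t}$ obtained by replacing some of its vertices with $\chi$, but not the first, the last, or two consecutive ones. A \emph{labeling} assigns $\xi(v)\in\mc{Q}_{v_t}$ to each view. Let
\begin{equation}
\begin{aligned}
\mc{K}(u_{0:t})={}&\{(2,\xi(v)):v\text{ is a view of }u_{0:t}\}\\
&\cup\{(1,\xi(v)):v\text{ is a view of }u_{0:t-1}\},
\end{aligned}
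\end{equation}
where the second set is empty if $t=0$. A labeling of the views with $t\leq T$ is \emph{valid up to $T$} if no $\mc{K}(u_{0:t})$ with $t\leq T$ contains two conflicting tokens. A labeling is \emph{valid} if this holds for all $T$.
\end{definition}

In the instance that we associate with a labeling problem, the optimal plans after the delivery of $u$ stay idle for two steps, and then play any label in $\mc{Q}_u$. Isolated erasures are therefore invisible to the transmitter. The token $(k,q)$ describes a receiver that will play $q$ in $k$ steps unless a packet arrives, and $\mc{K}$ collects the receivers that the transmitter cannot tell apart.

\begin{theorem}\label{thm:embed}
Fix $\gamma,\varepsilon$, and $0<\beta<\beta^*$. For every labeling problem, there is a solved instance with these parameters such that:
\begin{enumerate}
\item[(i)] No revealing policy attains $L^*_0$;
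\item[(ii)] If a valid labeling exists, the instance is ACK-free;
\item[(iii)] For each $\varphi>0$, there is $b\in(0,1)$ such that, whenever $L_\varphi(\bm{\pi})-L^*_0<b^{T+2}$, the formula
\begin{equation}\label{eq:readout}
\xi(v_{0:t})=\rx(\chi\,v_{1:t}\,\chi\chi)
\end{equation}
defines a labeling that is valid up to $T$.
\end{enumerate}
For rational parameters, the instance and its lists of plans are computable from the labeling problem.
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

Applying (i) and (ii) to a problem without conflicts shows that the threshold in Theorem~\ref{thm:above} is exact for all $\gamma$ and $\varepsilon$.

Next, we use labelings to encode tilings. We regard $\{0,1\}^*$ as a tree, with $w$ adjacent to $w0$ and $w1$. Let $\pos(w)=|w|$ if $w$ begins with $1$, and $\pos(w)=-|w|$ otherwise. Let $\type(w)$ be the pair formed by the first and last letters of $w$, with a fifth type for the empty word $\varnothing$. A \emph{cell} is a pair $(w,k)$ with $k\geq|w|$, and $k$ is its \emph{row}.

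\begin{definition}
A \emph{tile system} is a nonempty finite set $\mc{T}$, a subset of $\mc{T}$ for each type, and relations $R,R_{-1},R_0,R_1\subseteq\mc{T}^2$. A \emph{tiling} is a map $\tau$ from cells to $\mc{T}$ with the following properties. For equal or adjacent $w,w'$, with $d=\pos(w')-\pos(w)$, and whenever the cells exist:
\begin{enumerate}
\item[(T1)] $\tau(w,|w|)\in\mc{T}_{\type(w)}$;
\item[(T2)] $(\tau(w,k),\tau(w',k))\in R$ if $d=1$;
\item[(T3)] $(\tau(w,k),\tau(w',k+1))\in R_d$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lm:tile}
From a tile system, one can compute a labeling problem, with a vertex $u_*$ whose labels are $\mathbb{Z}_4\times\mc{T}$, and a view $v(w,k)$ for each cell, such that:
\begin{enumerate}
\item[(i)] $v(w,k)$ ends with $u_*$ at time $k+2$, and $v(w,k+1)=v(w,k)\,u_*$;
\item[(ii)] If a tiling exists, a valid labeling exists;
\item[(iii)] If $\xi$ is valid up to $K+2$, the tile components of the labels $\xi(v(w,k))$ form a tiling of rows $0,\ldots,K$.
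\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

Combining Theorem~\ref{thm:embed} and Lemma~\ref{lm:tile}, each tile system yields a solved instance that is ACK-free if and only if a tiling exists. In that case, for any $\varphi>0$, every optimal receiver computes a tiling through~\eqref{eq:readout}.

\begin{theorem}\label{thm:undec}
Fix rational $\gamma,\varepsilon$, and $0<\beta<\beta^*$.
\begin{enumerate}
\item[(i)] No algorithm decides whether a solved instance with these parameters is ACK-free.
\item[(ii)] There is a solved ACK-free instance in which, for every $\varphi>0$, no optimal policy has a receiver that can be implemented by a Turing machine, even one with access to fair coins.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Consider a deterministic Turing machine whose head starts at square $0$ in a non-halting control state. Its tape holds an infinite binary input $x_1x_2\ldots$ on the positive squares and blanks elsewhere.

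A tile is a tape symbol together with a marker, which is $\rightarrow$, $\leftarrow$, or a non-halting control state. The relation $R$ allows $\rightarrow$ to be followed by $\rightarrow$ or by a control state, and any other marker only by $\leftarrow$. The relation $R_0$ preserves the symbol under an arrow, and replaces the symbol under a control state with the one that the machine writes. In addition, if the first tile carries a control state whose instruction moves the head by $d$, then $R_d$ requires the second tile to carry the new control state. The tile allowed for $\varnothing$ is a blank with the initial control state. For the other types, the symbol must be blank if the word begins with $0$, and must be a bit if it begins with $1$.

An infinite run gives a tiling: put in cell $(w,k)$ the content of square $\pos(w)$ at time $k$, with the arrows pointing toward the head. Conversely, restrict a tiling to the words $0^i$ and $1^i$, and let $x_i$ be the symbol in cell $(1^i,i)$. By (T2), each row has at most one control state. By induction, row $k$ is then the configuration at time $k$ of the run on input $x$, restricted to squares $-k,\ldots,k$. In particular, this run never halts.

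The resulting instance is thus ACK-free if and only if the machine runs forever on some input. Taking machines that treat input bits as blanks, we obtain (i) from the undecidability of the halting problem.

For (ii), we use the existence of disjoint recursively enumerable sets $E_0,E_1$ of positive integers such that no computable binary sequence is $0$ on $E_0$ and $1$ on $E_1$~\cite{kleene}. Let the machine enumerate both sets, and halt when it finds $i\in E_j$ with $x_i\neq j$. It runs forever exactly on the separating sequences, so the instance is ACK-free. An optimal receiver computes a separating sequence, and is therefore uncomputable.

If a receiver that tosses coins is part of an optimal policy, then it produces a separating sequence with probability one. For each $i$, we could simulate it in parallel on all finite coin sequences, and keep the first value of $x_i$ returned. That value has positive probability, so it is correct whenever $i\in E_0\cup E_1$. This would again give a computable separating sequence.
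\end{IEEEproof}

\subsection{Receiver Memory}

Part (iii) of Theorem~\ref{thm:embed} also constrains policies that are only approximately optimal.

\begin{theorem}\label{thm:memory}
For every instance and every $\varphi$, as $\delta\to0$,
\begin{equation}
N_0(\delta)=O(\log(1/\delta)),\qquad N_\varphi(\delta)\leq\delta^{-O(1)}.
\end{equation}
For all $\gamma,\varepsilon$, and $0<\beta<\beta^*$, there is a solved ACK-free instance with $N_0(0)<\infty$ and
\begin{equation}
N_\varphi(\delta)=\delta^{-\Theta(1)}\quad\text{for every }\varphi>0.
\end{equation}
The implied constants may depend on the instance and on $\varphi$.
\end{theorem}
\begin{IEEEproof}
It is enough to follow an optimal policy for $T$ steps, where $\gamma^T(1+\beta)/(1-\gamma)\leq\delta$. Over these steps, a time-invariant receiver needs at most $|\mc{S}|T+1$ memory states, and an arbitrary one needs at most $(|\mc{S}|+1)^T$. This gives the upper bounds. In a solved instance, the ideal-feedback receiver only has to store one of finitely many standing plans, so $N_0(0)<\infty$.

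For the lower bound, we force the receiver to store a word and recall it backward. Tiles are pairs of bits $(\tau_1,\tau_2)$. If $w$ begins with $1$, its type requires $\tau_1$ to equal the last letter of $w$. The other types allow only $(0,0)$. The relations $R$ and $R_{-1}$ allow all pairs, while
\begin{equation*}
R_0=\{(\tau,\tau'):\tau'_1=\tau_2\},\quad R_1=\{(\tau,\tau'):\tau'_2=\tau_1\}.
\end{equation*}
Let $B(w,k)=w_{2|w|-k}$ if $w$ begins with $1$ and $k<2|w|$, and let $B(w,k)=0$ otherwise. For every cell $(w,k)$ and every neighbor $w'$ with $\pos(w')=\pos(w)+1$, we have $B(w',k+2)=B(w,k)$. Hence $\tau(w,k)=(B(w,k),B(w,k+1))$ is a tiling, and the associated instance is ACK-free.

Conversely, take any tiling of rows $0,\ldots,K$, and a word $w$ that begins with $1$ and has parent $w^-$. If $|w|<k<2|w|$ and $k\leq K$, then
\begin{equation*}
\tau_1(w,k)=\tau_2(w,k-1)=\tau_1(w^-,k-2).
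\end{equation*}
Induction on $k-|w|$, starting from (T1), gives $\tau_1(w,k)=w_{2|w|-k}$ for $|w|\leq k<2|w|$ and $k\leq K$.

Now suppose that $L_\varphi(\bm{\pi})-L^*_0<b^{2j+3}$. The receiver then tiles rows $0,\ldots,2j-1$. Let $w$ have length $j$ and begin with $1$, and feed the receiver the messages of $v(w,j)$ as in~\eqref{eq:readout}, up to step $j+2$. For $0\leq i<j$, continuing with $i$ copies of $u_*$ and then $\chi\chi$ produces an action that contains $w_{j-i}$. These continuations do not depend on $w$. Therefore, the $2^{j-1}$ choices of $w$ lead to distinct memory states after step $j+2$. Taking the largest $j$ with $\delta<b^{2j+3}$ proves the bound.
\end{IEEEproof}

\begin{corollary}\label{cor:ti}
Fix $\gamma,\varepsilon$, $0<\beta<\beta^*$, $\varphi>0$, and $k\geq1$. Within the chosen class, there is a nonempty open set of pairs $(P,r)$ on which the cost of every policy with a $k$-packet receiver exceeds $L^*_\varphi$ by at least a positive constant. In particular, no time-invariant policy is optimal on this set.
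\end{corollary}
\begin{IEEEproof}
Take the instance of Theorem~\ref{thm:memory}. After step $j+2$, a $k$-packet receiver has at most $(|\mc{S}|(j+3)+1)^k$ memory states. Choose $j$ so that this is less than $2^{j-1}$. By the preceding proof, every such receiver loses at least $b^{2j+3}$.

Now perturb the losses, and the rows of $P$ in total variation, by at most $h$. Coupling the two systems until their states first differ shows that the cost of every policy changes by $O(h)$, with a constant depending only on $\gamma$ and $\beta$. Half of the gap thus survives for small $h$.
\end{IEEEproof}

\subsection{Special Case: Contextual Bandits with Hidden Actions}

In a CMAB, the state carries no trace of the receiver's actions. We can therefore remove all implicit feedback by hiding the actions from the transmitter. This leaves $L^*_0$ unchanged, since the ideal-feedback policy in Lemma~\ref{lm:opt} does not use them.

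\begin{theorem}\label{thm:hidden}
In a CMAB with $\varphi=1$ and any $\beta>0$, suppose that $L^*_0$ is attained by a policy whose transmitter ignores the actions. Then it is attained by such a policy with a $1$-packet receiver.
\end{theorem}
\begin{IEEEproof}
The decision $c_t$ is a function of $s_{0:t}$, whose law does not depend on the receiver. Keep the transmitter and the initial plan. When $s$ is delivered at step $t$, let the new receiver adopt the plan that the old one adopts if this is its first packet.

Take a possible trajectory of the new policy, stopped just before or just after a message, and turn all its deliveries except the last into erasures. We obtain a possible trajectory of the old policy with the same states, decisions, and current plan. Conditions (O1)--(O3) therefore carry over.
\end{IEEEproof}

Thus, in the CMAB of Theorem~\ref{thm:memory}, a transmitter without ACKs must use the actions to reach the optimum, although no optimal policy is revealing. The actions disclose only some of the erasures, and the receiver's memory keeps the others harmless.

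\section{Numerical Values and Scope}\label{sec:scope}

Table~\ref{tab:values} evaluates~\eqref{eq:thresholds} at the discount factor used in the experiments of~\cite{planchon}. That work measures performance gaps at $\beta=0.05$ for control and $\beta=0.02$ for CMABs. For $\varepsilon=0.05$ and $\varepsilon=0.1$, both costs lie below the thresholds, so our lower bounds do not need extreme channel parameters.

\begin{table}[t]
\centering
\caption{Thresholds for $\gamma=0.95$.}
\label{tab:values}
\begin{tabular}{cccc}
\toprule
$\varepsilon$ & $0.01$ & $0.05$ & $0.1$\\
\midrule
$\beta_{\text{P}}$ & $0.186$ & $0.862$ & $1.562$\\
$\beta_{\text{C}}$ & $0.0095$ & $0.0473$ & $0.0940$\\
\bottomrule
\end{tabular}
\end{table}

They are, however, worst-case results over $P$ and $r$. Theorem~\ref{thm:undec} concerns exact optimality: truncating the horizon approximates $L^*_\varphi$ to any accuracy. The ACK-free instances that we construct also rely on ties between plans. Indeed, if each state has a unique optimal plan, (O2) forces a receiver that attains $L^*_0$ to forget its older packets. The suboptimality in Corollary~\ref{cor:ti} persists when the ties are broken and all transition probabilities are positive, although the gap that we prove is very small.

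\section{Conclusion and Future Work}\label{sec:conc}

We found the exact transmission cost from which revealing policies account for every instance in which ACKs are unnecessary. On solved instances, the same cost separates a polynomial-time test from an undecidable problem. Below it, optimal policies need not be time-invariant, have finite memory, or be computable, however rarely ACKs are lost.

Our constructions use many actions and a designed reward function. It remains open whether undecidability holds with two actions, or for estimation with the $0$--$1$ reward. It would also be useful to know the largest possible loss of a $k$-packet receiver as a function of $k$ and $\varepsilon$.

\section*{Use of AI Disclosure}

This paper, including its proofs, was produced by an AI system. It relies on no simulations, and the proofs have not been formally verified.

\appendix

\section*{A. Proof of Theorem~\ref{thm:embed}}

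\subsection*{1) Constants}

By~\eqref{eq:equiv}, we have $\gamma\varepsilon(M-\lambda)>\lambda$, so $M>2\lambda$. In the CMAB case, this implies $M=1+\gamma\psi(M)\leq1+\gamma M$. In both cases, then, $M\leq(1-\gamma)^{-1}$ and $(1-\gamma)\lambda<1/2$.

Let $M_0=0$ and $M_{k+1}=1+\gamma\psi(M_k)$. In the CMAB case, this sequence converges to the fixed point $M$. For an integer $n\geq3$ and a rational $0<\zeta\leq(1-\gamma)\lambda$, set
\begin{equation*}
\theta=\frac{\lambda(1-\gamma)}{1-\gamma^n},\qquad
M'=\begin{cases}M_n,&\text{CMAB};\\[2pt] 1+\dfrac{\gamma(1-\zeta)}{1-\gamma},&\text{POMDP}.\end{cases}
\end{equation*}
Choose $n$ large and $\zeta$ small, so that $\theta<1/2$ and $\gamma\varepsilon(M'-\lambda)>\lambda$. Put $\eta=\theta\gamma^n/2$ and $\kappa=(\gamma\varepsilon)^n\min\{1/4,\lambda\}$. Choose an integer $I>n$ such that
\begin{equation}\label{eq:I}
\Big(1-\frac nI\Big)\Big(\lambda+\frac{(\gamma\varepsilon)^n}{2}\Big)\geq\lambda+\kappa.
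\end{equation}
Finally, choose a rational $p\in(0,1/4)$ such that
\begin{gather}
(1-2p)\kappa>\frac{2p}{1-\gamma},\label{eq:p1}\\
\gamma(1-2p)\psi(M')-\gamma\lambda-\frac{2p}{1-\gamma}>\lambda.\label{eq:p2}
\end{gather}
This is possible because the left side of~\eqref{eq:p2} tends to $\gamma\varepsilon(M'-\lambda)$ as $p\to0$.

\subsection*{2) The Instance}

The actions are the labels in $\mc{Q}$ and the distinct new symbols $h_1,h_3,\ldots,h_n,o,g_1,\ldots,g_I$, of which $h_1$ is the idle action. Define the plans
\begin{equation*}
\rho[q]=(h_1,q,h_3,\ldots,h_n,o,o,\ldots),\quad \alpha[q]=(h_1,\rho[q]).
\end{equation*}
Let $\mc{A}_k$ be the set of actions that occur at position $k$ of some $\rho[q]$. We call the plans $\sigma^j\rho[q]$, $j\geq0$, \emph{waiting plans}. The \emph{plan of token} $(k,q)$ is $\sigma^{2-k}\rho[q]$, the only waiting plan with $q$ at position $k$.

The process starts at $u_0$. The states are listed below. Every loss that is not specified equals $1$, and $r(s,a,s')=1-\ell(s,a)$.
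\begin{itemize}
\item The \emph{sink} $\bot$ is absorbing, and $o$ has loss $0$ there.
\item For $1\leq i\leq I$, there is an \emph{exit chain} $z_{i,1}\to\cdots\to z_{i,n}\to\bot$. At $z_{i,k}$, action $g_i$ has loss $0$, and the actions in $\mc{A}_k$ have loss $\theta$.
\item Each \emph{test chain} has the form $y_1\to\cdots\to y_n\to\bot$. Action $g_1$ has loss $0$ on it, and all other actions have loss $\theta$, up to the following changes. For each ordered pair of conflicting tokens $e=(k,q)$ and $e'=(k',q')$, there is a chain $y^{e,e'}$ in which $\ell(y_k,q)$ is raised by $\eta\gamma^{1-k}$ and $\ell(y_{k'},q')$ is lowered by $\varepsilon\eta\gamma^{1-k'}$. For each $u\in\mc{U}$, there is a chain $y^u$ in which $\ell(y_2,q)$ is raised by $\eta/\gamma$ for all labels $q\notin\mc{Q}_u$. The modified losses lie in $(0,1)$.
\item The \emph{main states} are the vertices $u\in\mc{U}$, at which $h_1$ has loss $0$. Under any action, the process moves from $u$ to the start of an exit chain with probability $1-2p$, to a successor of $u$ in the graph with probability $p$, and to the start of $y^u$ or of some $y^{e,e'}$ with probability $p$. Within each of the three groups, the choice is uniform.
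\end{itemize}
So far, the instance is a CMAB. In the POMDP case only, we add an absorbing \emph{trap}, at which $o$ has loss $1-\zeta$. At $z_{i,1}$, every action other than $g_i$ and $h_1$ then leads to the trap.

\subsection*{3) Values outside the Main States}

From the sink or from a state on a chain, exactly one plan incurs no loss, and it ends with $o$ repeated. At these states, it is the unique optimal plan, and $W^*=0$, $D=W$, and $J=\psi(W)$. At the trap, the unique optimal plan repeats $o$, and we have $W^*=(1-\zeta)/(1-\gamma)$ and $D\leq\zeta/(1-\gamma)\leq\lambda$.

Suppose that a test chain is entered with a waiting plan. The plan incurs no loss in the sink. From any state of the chain after the first, its discounted loss is at most
\begin{equation*}
\theta(1+\cdots+\gamma^{n-2})+\eta/\gamma=\lambda-\theta\gamma^{n-1}/2.
\end{equation*}
By backward induction, $D<\lambda$ at those states, and $\psi$ acts as the identity. At the first state, a waiting plan $\rho$ thus has
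\begin{equation}\label{eq:test}
D(y_1^{e,e'},\rho)=\begin{cases}\lambda+\eta,&\rho\text{ is the plan of }e;\\ \lambda-\varepsilon\eta,&\rho\text{ is the plan of }e';\\ \lambda,&\text{otherwise.}\end{cases}
\end{equation}
Similarly, $D(y^u_1,\rho)=\lambda+\eta$ if $\rho=\rho[q]$ with $q\notin\mc{Q}_u$, and $D(y^u_1,\rho)=\lambda$ otherwise. Since $\psi(\lambda+\eta)=\lambda+\varepsilon\eta$, every waiting plan satisfies
\begin{equation}\label{eq:cancel}
J(y_1^{e,e'},\rho)+J(y_1^{e',e},\rho)=2\lambda.
\end{equation}
The conflict tests therefore constrain the transmitter without favoring any label.

On the exit chains, all labels have the same losses and transitions, and
\begin{equation}\label{eq:exit}
D(z_{i,1},\rho[q])=\lambda,\qquad D(z_{i,1},\sigma^j\rho[q])\geq M'
\end{equation}
for $j\geq1$. The first plan loses $\theta$ at each of the $n$ states. The second loses $1$ at each of them in the CMAB case, and loses $1$ and enters the trap in the POMDP case.

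We also need to bound the value of all other plans. Let $\rho$ be a plan whose first position with $\rho_k\notin\mc{A}_k$ is $k$. We claim that
\begin{equation}\label{eq:dev}
\frac1I\sum_{i=1}^IJ(z_{i,1},\rho)\geq\lambda+\kappa\gamma^{k-1}.
\end{equation}
Writing $l_j=\ell(z_{i,j},\rho_j)$, and unless the trap is entered, $J(z_{i,1},\rho)$ equals
\begin{equation*}
\psi\big(l_1+\gamma\psi(l_2+\cdots+\gamma\psi(l_n+\gamma J(\bot,\sigma^n\rho))\cdots)\big).
\end{equation*}
This expression is $\lambda$ if all $l_j=\theta$ and the sink term is $0$. Since $\psi$ has slope at least $\varepsilon$, raising one $l_j$ or the sink term by $x$ raises it by at least $(\gamma\varepsilon)^nx$.

If $k>n$, all $l_j$ equal $\theta$ and the trap is avoided. Moreover, $J(\bot,\sigma^n\rho)\geq\gamma^{k-n-1}\min\{1,\lambda\}$, which gives~\eqref{eq:dev}.

If $k\leq n$, there are at least $I-n$ indices $i$ for which $g_i$ is not among $\rho_1,\ldots,\rho_n$. For these, all $l_j\geq\theta$ and $l_k=1>\theta+1/2$, so $J(z_{i,1},\rho)\geq\lambda+(\gamma\varepsilon)^n/2$. The same bound holds if the trap is entered, since then $J\geq\psi(M')$ and $M'\geq\frac12+\frac{1}{2(1-\gamma)}>\lambda+\frac12$. As $J\geq0$ for the remaining indices, \eqref{eq:dev} follows from~\eqref{eq:I}.

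\subsection*{4) Values at the Main States and Proof of (i)}

We show that the optimal plans at $u$ are exactly the plans $\alpha[q]$ with $q\in\mc{Q}_u$.

Transitions from $u$ do not depend on the action, so an optimal plan has the form $(h_1,\rho)$. If $\rho$ is not one of the plans $\rho[q]$, let $k$ be as in~\eqref{eq:dev}, and choose $q$ so that $\rho[q]$ agrees with $\rho$ before position $k$. Using~\eqref{eq:dev} on the exit chains and~\eqref{eq:lip} on the other successors, we get
\begin{equation*}
W(u,(h_1,\rho))-W(u,\alpha[q])\geq\gamma^k\Big[(1-2p)\kappa-\frac{2p}{1-\gamma}\Big],
\end{equation*}
which is positive by~\eqref{eq:p1}.

It remains to compare the labels. At every main state, $W(u,\sigma\rho[q])$ is independent of $q$, because $q$ has loss $1$ and the rest of the plan contains no label. The same then holds for $W(u,\rho[q])$: we have just covered its main successors, the exit chains do not distinguish labels, and the tests average to $\lambda$ by~\eqref{eq:cancel}. Repeating this argument, $W(u,\alpha[q])$ depends on $q$ only through the chain $y^u$, which adds a positive amount exactly when $q\notin\mc{Q}_u$. This proves the description of the optimal plans.

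The optimal initial plans are those that are optimal at $u_0$, since $\psi$ is strictly increasing. We have now listed all optimal plans, so the instance is solved. For rational parameters, the construction is effective.

By~\eqref{eq:exit}, we have $W^*(u)\leq\gamma\lambda+2p/(1-\gamma)$, while every waiting plan $\rho$ has $W(u,\rho)\geq\gamma(1-2p)\psi(M')$. Hence~\eqref{eq:p2} gives
\begin{equation}\label{eq:force}
D(u,\rho)>\lambda\quad\text{for all }u\in\mc{U}\text{ and waiting plans }\rho.
\end{equation}
A policy that satisfies (O1)--(O3) starts with some $\alpha[q]$ and is silent at step $0$. If $s_1$ is a main state, it must transmit by~\eqref{eq:force}, and $a_1=h_1$ whether or not the packet arrives. This proves (i).

\subsection*{5) Proof of (ii)}

Given a valid labeling $\xi$, we construct a policy that uses no ACKs and satisfies (O1)--(O3). The initial plan is $\alpha[\xi(u_0)]$. The transmitter is silent at step $0$, which we count as a delivery in the description below. It transmits at all later steps spent in main states, as~\eqref{eq:force} requires.

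While the process is in the main states, the transmitter keeps a walk $\omega$ and the receiver keeps a word $v$. Both start as $u_0$, and at each step $t\geq1$ they append $s_t$ and $m_t$, respectively. There is one exception: if $u$ is delivered after at least two consecutive erasures, both replace their record with the same fixed walk from $u_0$ to $u$. At each delivery, $v$ is thus a view of $\omega$, and the receiver adopts $\alpha[\xi(v)]$.

The transmitter can follow this rule. Indeed, $a_t=h_1$ if and only if there was a delivery at step $t$ or $t-1$, so the exception occurs exactly when $a_{t-1}\neq h_1$ and $a_t=h_1$.

When any other state is delivered, the receiver adopts its unique optimal plan. Conditions (O1) and (O2) hold, and it remains to meet (O3) outside the main states:
\begin{itemize}
\item At $y_1^{e,e'}$, transmit if and only if $e\in\mc{K}(\omega)$. The standing plan is either the plan of a token in $\mc{K}(\omega)$, or a waiting plan without a label. If $e\in\mc{K}(\omega)$, validity gives $e'\notin\mc{K}(\omega)$, so $D_t\geq\lambda$ by~\eqref{eq:test}. Otherwise, $D_t\leq\lambda$.
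\item At $y^u_1$, stay silent. A standing plan $\rho[q]$ can only come from a delivery at $u$, so $q\in\mc{Q}_u$, and $D_t=\lambda$ in all cases.
\item At the later states of test chains, at the sink, and at the trap, stay silent, since $D_t\leq\lambda$.
\item At $z_{i,1}$, transmit, since $D_t\geq\lambda$ by~\eqref{eq:exit}.
\item At $z_{i,k}$ with $k\geq2$, the previous action determines $D_t$. If it was $g_i$, the standing plan is optimal. Otherwise, it identifies the waiting plan up to its label, which does not affect $D_t$. Transmit if and only if $D_t>\lambda$.
\end{itemize}
By Lemma~\ref{lm:opt}, this policy attains $L^*_0$.

\subsection*{6) Proof of (iii)}

Choose $\nu>0$ such that $2\nu\leq\varepsilon\eta$ and $D(u,\rho)\geq\lambda+2\nu$ for the finitely many pairs in~\eqref{eq:force}. Note that $2\nu<\lambda$. Choose $H\geq3$ with $\gamma^{H-2}/(1-\gamma)\leq\nu$.

Call a plan \emph{good at $u$} if it shares its first $H$ actions with $\alpha[q]$ for some $q\in\mc{Q}_u$. The other plans form a compact set that contains no optimal plan. Hence there is $\nu'\in(0,\nu]$ such that $D(u,\alpha)<\nu'$ implies that $\alpha$ is good at $u$, for every $u\in\mc{U}$. Let $P_{\min}$ be the smallest positive transition probability, and set
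\begin{equation*}
p_0=P_{\min}\min\{\varepsilon,(1-\varepsilon)\varphi\},\quad b=\gamma p_0\varepsilon(1-\varepsilon)\nu'.
\end{equation*}

Suppose that $L_\varphi(\bm{\pi})-L^*_0<b^{T+2}$. By~\eqref{eq:regret}, we have $\psi(D_0)<\varepsilon\nu'$, so $D_0<\nu'$ and the initial plan is good. A possible trajectory up to step $t\leq T+1$ on which no ACK arrives has probability at least $p_0^{T+2}$. By~\eqref{eq:regret} again, $\Gamma_t<(1-\varepsilon)\nu'$ on it. On such trajectories, therefore:
\begin{itemize}
\item Every plan adopted upon the delivery of a main state is good at that state;
\item $c_t=1$ if $D_t\geq\lambda+\nu$, and $c_t=0$ if $D_t\leq\lambda-\nu$. In particular, $c_0=0$.
\end{itemize}

Fix a walk $u_{0:t}$ with $t\leq T$, and a subset of steps $1,\ldots,t$ with no two consecutive elements. We claim that there is a possible trajectory that follows the walk, has $c_1=\cdots=c_t=1$ and $a_0=\cdots=a_t=h_1$, loses exactly the packets in the subset, and delivers no ACK.

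This follows by induction over the steps. The standing plan is always a good plan shifted once or twice, so it shares its first $H-2$ actions with the plan of a token. By~\eqref{eq:lip}, its value of $D$ at a main state is at least $\lambda+\nu$, and the packet is sent. Both channel outcomes are possible without an ACK, since $\varphi>0$. The action is then the first or second action of a good plan, which is $h_1$.

The third action of a plan that is good at $u$ lies in $\mc{Q}_u$, so~\eqref{eq:readout} defines a labeling of the views with $t\leq T$. Moreover, each token in $\mc{K}(u_{0:t})$ arises from one of the trajectories above: on it, $\alpha^{t+1}$ shares its first $H-2$ actions with the plan of that token. All these trajectories give the transmitter the same history.

If $\mc{K}(u_{0:t})$ contained conflicting tokens $e$ and $e'$, we could extend both trajectories to $y_1^{e,e'}$. By~\eqref{eq:test} and~\eqref{eq:lip}, one would have $D_{t+1}\geq\lambda+\nu$ and the other $D_{t+1}\leq\lambda-\nu$. The transmitter would have to take different decisions on the same history, which is impossible. The labeling is thus valid up to $T$.

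\section*{B. Proof of Lemma~\ref{lm:tile}}

\subsection*{1) The Labeling Problem}

A walk will spell out a binary word and then stay at $u_*$. Let $u(\varnothing)=u_0$, and for a word $w$ and a letter $x$ let
\begin{equation*}
u(wx)=\big(\type(w),\ \pos(w)\bmod4,\ x\big).
\end{equation*}
These triples, $u_0$, and $u_*$ are the vertices. The edges are $u(w)\to u(wx)$, $u(w)\to u_*$ for $w\neq\varnothing$, and $u_*\to u_*$. The vertex $u(w)$ determines $\type(w)$ and $\pos(w)\bmod4$, so $u(w)$ and $x$ determine $u(wx)$. Every walk thus visits the vertices of the successive prefixes of some word, possibly followed by copies of $u_*$.

Each vertex $u\neq u_*$ has itself as its only label, and $\mc{Q}_{u_*}=\mathbb{Z}_4\times\mc{T}$. We call the first component of such a label its \emph{index}. All congruences below are modulo $4$. The conflicts are the following pairs and their reverses:
\begin{enumerate}
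\item[(C1)] Stale $u(wx)$ and fresh $(i,\tau)$, unless $i\equiv\pos(w)$ and $\tau\in\mc{T}_{\type(w)}$;
\item[(C2)] Fresh $(i,\tau)$ and fresh $(i',\tau')$, if $i'-i\equiv2$, or if $i'-i\equiv1$ and $(\tau,\tau')\notin R$;
\item[(C3)] Stale $(i,\tau)$ and fresh $(i',\tau')$, unless $i'-i\equiv d$ and $(\tau,\tau')\in R_d$ for some $d\in\{-1,0,1\}$.
\end{enumerate}
The view of cell $(w,k)$ is
\begin{equation}
v(w,k)=u_0\,u(w_{1:1})\cdots u(w)\,\chi\,\underbrace{u_*\cdots u_*}_{k+1-|w|},
\end{equation}
which satisfies (i). A receiver with this view cannot tell whether the erased packet held one more letter.

\subsection*{2) Proof of (ii)}

Let $\tau$ be a tiling, and let $v_{0:t}$ be a view that ends with $u_*$. Let $j$ be the first time at which $v_j=u_*$. Any walk with this view spells a nonempty word $\bar w$ and reaches $u_*$ at time $|\bar w|+1$. Since erasures are isolated, $j\in\{|\bar w|+1,|\bar w|+2\}$. The word $w=\bar w_{1:j-2}$ is therefore $\bar w$ or its parent.

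The view determines $w$. For $1\leq i\leq j-2$, either $v_i=u(\bar w_{1:i})$, or $v_i=\chi$. In the latter case, $v_{i+1}$ is neither $\chi$ nor $u_*$, so it equals $u(\bar w_{1:i+1})$. Both vertices record the letter $\bar w_i$. We can thus define
\begin{equation*}
\xi(v)=\big(\pos(w)\bmod4,\ \tau(w,t-2)\big).
\end{equation*}

Within one set $\mc{K}(u_{0:t})$, all the words $w$ obtained in this way are equal or adjacent. Properties (T2) and (T3) then exclude conflicts (C2) and (C3). Conflict (C1) can only occur when $t=|\bar w|+1$. In that case, the stale label is $u(\bar w)$, the word $w$ is the parent of $\bar w$, and $t-2=|w|$, so (T1) excludes the conflict. Hence $\xi$ is valid.

\subsection*{3) Proof of (iii)}

Let $\xi$ be valid up to $K+2$, and write $\xi(v(w,k))=(i(w,k),\tau(w,k))$ for $k\leq K$.

The word $v(w,|w|)$ is a view of the walk that spells $w0$ and then takes one step to $u_*$. The stale label of that walk is $u(w0)$. By (C1), property (T1) holds, and
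\begin{equation}\label{eq:boundary}
i(w,|w|)\equiv\pos(w).
\end{equation}

Next, let $w$ and $w'$ be equal or adjacent. Choose a nonempty word $\bar w$ such that each of them is $\bar w$ or its parent. Consider the walk that spells $\bar w$ and then stays at $u_*$. Each of $v(w,k)$ and $v(w',k)$, when defined, is a view of this walk up to time $k+2$: we erase either $u(\bar w)$ or the first $u_*$. The labels of $(w,k)$ and $(w',k)$ therefore avoid (C2), and those of $(w,k)$ and $(w',k+1)$ avoid (C3), as long as the rows are at most $K$. In particular, the indices in such a pair never differ by $2$.

We now prove that $i(w,k)\equiv\pos(w)$ by induction on $k$. If $|w|=k$, this is~\eqref{eq:boundary}. Otherwise, for each $d\in\{-1,0,1\}$, choose $w'$ equal or adjacent to $w$ with $\pos(w')=\pos(w)+d$. If $|w'|<k$, the cell $(w',k-1)$ has index $\pos(w)+d$ by induction. If $|w'|=k$, the cell $(w',k)$ has this index by~\eqref{eq:boundary}. In both cases, $i(w,k)\not\equiv\pos(w)+d+2$. The three values of $d$ exclude every residue except $\pos(w)$.

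With the indices known, the absence of conflicts (C2) and (C3) gives (T2) and (T3) on rows $0,\ldots,K$.

\end{document}
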